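# Feature Collapse in Biconvex Biclustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how many features a solution of the biconvex biclustering problem can use. For bounded standardized data and any tuning parameters, a global minimizer that separates two rows spreads its weight over effectively $O(\kappa^2)$ features, where $\kappa$ is an inverse conductance of the row affinity graph. This order is sharp. For well-connected graphs in high dimensions, the global minimizer either fuses the whole matrix or nearly interpolates a single feature, which can be pure noise even when all other features are informative. In the absence of column fusion we prove a similar obstruction for every local minimizer that discards a feature. Finally, we give conditions for exact recovery of both the biclusters and the $s$ informative features. In a two-cluster model, the ratio of between- to within-cluster affinity that recovery tolerates is of order exactly $s^{-1/2}$. Capping the weights raises it to a constant.

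*Keywords:* convex clustering, feature selection, optimization landscape, conductance, exact recovery

## 1 Introduction

Biclustering groups the rows and the columns of a data matrix at the same time. Convex biclustering (Chi et al. 2017) does so by penalizing differences between the rows, and between the columns, of a fitted matrix. Like convex clustering (Hocking et al. 2011, Chi & Lange 2015), it has a unique solution that varies continuously with the penalty. However, it treats all features alike, which is costly when most of them are noise.

One response is to add a convex sparsity penalty (Jiang et al. 2026). Another is to learn a weight for each feature. It is well known that an objective linear in weights on the simplex selects only one feature, and that a strictly convex term or constraint prevents this when the clustering is held fixed (Friedman & Meulman 2004, Huang et al. 2005, Witten & Tibshirani 2010). On these grounds, Chakraborty & Xu (2023) weight the loss of feature $\ell$ in convex clustering by $w_\ell^2+\lambda w_\ell$. Rosen, Chi & Xu (2026) carry this construction to biclustering and report strong empirical results.

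Theory for these biconvex methods consists of convergence guarantees for the algorithms and prediction bounds in the learned weighted norm. Such bounds do not say which features, or how many, carry the weight. More is known about unweighted convex clustering, including exact recovery (Panahi et al. 2017, Sun et al. 2021), failure under uniform affinities (Dunlap & Mourrat 2024), and the effect of graph connectivity on the error (Rosen & Xu 2026). To our knowledge, the number of features that a biconvex solution can use has not been studied.

We show that the quadratic term does not prevent degeneracy once the centroids are free to move. Raising a weight lowers the residual of that feature, which attracts further weight. The effect resembles the collapse of a variance in a normal mixture (see Hathaway 1985). Here its extent is governed by the row affinity graph, and better connectivity makes it worse.

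Section 2 sets up the problem. Section 3 bounds the effective number of features at a global minimizer and describes these minimizers in high dimensions. Section 4 treats local minimizers. Section 5 proves exact recovery, which shows that the bound is sharp and suggests a remedy. Proofs are in the appendices. Throughout, $U_{i\cdot}$ and $U_{\cdot\ell}$ denote a row and a column of $U$, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_\ell$ is a coordinate vector.

## 2 Problem Formulation

Let $X\in\mathbb R^{n\times p}$ have centered columns with $\|X_{\cdot\ell}\|^2=n$, and put $B=\max_{i,\ell}|X_{i\ell}|\ge1$. Let $\phi_{ij},\psi_{k\ell}\ge0$ be symmetric row and column affinities with zero diagonals. These are the $\sqrt{\Phi_{ij}}$ and $\sqrt{\Psi_{k\ell}}$ of Rosen, Chi & Xu (2026). Our theorems are deterministic, so the affinities may depend on $X$.

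For $\gamma>0$ and $\lambda\ge0$, biconvex biclustering minimizes

$$
F(U,w)=\gamma P(U)+\frac12\sum_{\ell=1}^p a_\ell D_\ell\qquad\text{subject to } w_\ell\ge0,\quad \sum_\ell w_\ell=1, \tag{1}
$$

where $a_\ell=w_\ell^2+\lambda w_\ell$, $D_\ell=\|X_{\cdot\ell}-U_{\cdot\ell}\|^2$, and

$$
P(U)=\sum_{i<j}\phi_{ij}\|U_{i\cdot}-U_{j\cdot}\|+\sum_{k<\ell}\psi_{k\ell}\|U_{\cdot k}-U_{\cdot\ell}\|.
$$

We let $U$ range over matrices with centered columns. Centering increases neither $P$ nor any $D_\ell$, and the proximal algorithm of Rosen, Chi & Xu, started at $X$, has centered iterates. All rows are then fused exactly when $U=0$. Minimizers exist, because clipping entries to $[-B,B]$ before centering does not increase $F$ either.

We summarize a fit with $U\neq0$ by two numbers:

$$
N(w)=\frac{\|a\|_1^2}{\|a\|^2},\qquad
\rho(U)=\frac{\big(n^{-2}\sum_{i,j}\|U_{i\cdot}-U_{j\cdot}\|\big)^2}{n^{-2}\sum_{i,j}\|U_{i\cdot}-U_{j\cdot}\|^2}.
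$$

The first is the *effective number of features*. It equals $s$ when $s$ features share the weight equally. The second is the effective fraction of row pairs that are separated. It equals $1-1/k$ for $k$ equidistant clusters of equal size.

The row graph enters through its root mean square degree and its sparsest cut,

$$
d=\Big(\frac1n\sum_i\Big(\sum_j\phi_{ij}\Big)^2\Big)^{1/2},\qquad
h=\min_{0<|A|<n}\frac{n\sum_{i\in A,\,j\notin A}\phi_{ij}}{|A|\,(n-|A|)}.
$$

Testing the Laplacian on centered indicators shows that $h$ is at least the algebraic connectivity of $\phi$. Write $\mathrm{TV}(u)=\sum_{i<j}\phi_{ij}|u_i-u_j|$, $g_\ell=\mathrm{TV}(X_{\cdot\ell})$ and $\psi_{\ell+}=\sum_k\psi_{k\ell}$, and set

$$
P_*=\min_\ell\big(g_\ell+\sqrt n\,\psi_{\ell+}\big),\qquad \kappa=\frac{P_*}{nh},\qquad \varepsilon=\frac1p+\lambda .
$$

Rosen, Chi & Xu normalize so that $\sum_{i,j}\phi_{ij}=p^{-1/2}$ and $\sum_{k,\ell}\psi_{k\ell}=n^{-1/2}$. We call this the *standard normalization*. Since $g_\ell\le nd$ by Lemma 1 below, it gives $\kappa\le(1+p^{-1/2})\,d/h$. Thus $\kappa$ is bounded for complete graphs and expanders, whatever the column graph.

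Two degenerate fits serve as benchmarks. The fit $(X_{\cdot\ell}e_\ell^\top,e_\ell)$ interpolates one feature and has no loss. The fit $(0,\mathbf 1/p)$ fuses everything and has no penalty. Therefore

$$
\min F\le\min\{\gamma P_*,\ n\varepsilon/2\}. \tag{2}
$$

## 3 Global Minimizers

### 3.1 The Effective Number of Features

**Theorem 1.** *Suppose that $\hat U\ne0$ minimizes $F(\cdot,\hat w)$ and that $F(\hat U,\hat w)\le\beta\min F$. Then*

$$
\frac{P(\hat U)}{\|\hat U\|_F}\le\frac{2\beta P_*}{\sqrt{nN(\hat w)}}. \tag{3}
$$

*If the row graph is connected, then*

$$
N(\hat w)\le 8\beta^2\kappa^2\min\Big\{\frac1{\rho(\hat U)},\ 2B^2\Big\}. \tag{4}
$$

For a global minimizer $\beta=1$, and (4) has no explicit dependence on $n$, $p$, $\gamma$ or $\lambda$. For example, take uniform row affinities under the standard normalization. A global minimizer that splits the rows into two equal clusters then has at most $16(1+p^{-1/2})^2$ effective features, however many features are informative.

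Theorem 1 also applies to stationary points, since $F$ is convex in $U$. At any stationary point with $U\ne0$, the objective is at least $\sqrt{N\rho/8}/\kappa$ times its minimum. Inequality (3) covers disconnected graphs as well. It says that a global minimizer can use many features only if it varies little along the edges of the graphs supplied to it.

### 3.2 Collapse to One Feature

When $p$ is large and $\lambda$ is small, the two benchmarks are essentially the only solutions. Define

$$
g_*=\min_\ell g_\ell,\qquad K=\frac{Bd}{h},\qquad \delta=\frac{\sqrt n\max_\ell\psi_{\ell+}}{g_*},\qquad \gamma_*=\frac{n\varepsilon}{2g_*}.
$$

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that the row graph is connected, $\delta\le1/20$ and $K^6\varepsilon\le c_0$. Then, for every $\gamma>0$, each global minimizer satisfies one of the following.*

*(a) $\hat U=0$, $\hat w=\mathbf 1/p$, and $\gamma\ge\gamma_*/(1+\delta)$.*

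*(b) $\gamma\le\gamma_*/(1-4K^2\varepsilon)$, and some feature $\ell$ satisfies*

$$
\hat w_\ell\ge1-\frac{100K^4}{p},\qquad \|X_{\cdot\ell}-\hat U_{\cdot\ell}\|\le2K\varepsilon\sqrt n,\qquad g_\ell\le(1+\delta+4K^2\varepsilon)\,g_* .
$$

*In case (b), $\hat w=e_\ell$ exactly whenever $\lambda\ge400K^4/p^2$.*

Under the standard normalization with comparable column degrees, $\delta=O(K/\sqrt p)$. For bounded $K$, the hypotheses therefore hold for large $p$ at the scale $\lambda\asymp1/p$ described by Rosen, Chi & Xu. In place of a hierarchy of clusterings, the path of global minimizers jumps near $\gamma_*$ from one nearly interpolated feature to complete fusion.

The selected feature nearly minimizes total variation on the row graph. This need not make it informative.

**Corollary 1.** *Let $z\in\{\pm1\}^n$ be balanced, and let $E$ have independent standard normal entries. Before standardization, let each informative column be $(z+E_{\cdot\ell})/\sqrt2$ and each noise column be $E_{\cdot\ell}$, with at least one noise column. Use uniform row and column affinities under the standard normalization. Let $n,p\to\infty$ with $\log p=o(n)$ and $\varepsilon\log^3(np)\to0$. With probability tending to one, simultaneously for all $\gamma>0$, every global minimizer either has $\hat U=0$ or puts weight $1-o(1)$ on a single noise feature.*

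These results do not conflict with bounds on the error $(2np)^{-1}\sum_\ell\hat a_\ell\|\hat U_{\cdot\ell}-M_{\cdot\ell}\|^2$ about a mean matrix $M$. If the columns of $M$ have squared norm $O(n)$, then even $\hat U=0$ has error $O((1+\lambda)/p)$ in that measure.

## 4 Local Minimizers

Algorithms for (1) need not find a global minimizer, so we next ask whether local minimizers escape the collapse. We consider $\psi=0$, which is the unsquared biconvex clustering problem of Chakraborty & Xu (2023). Let $\Lambda$ be the largest eigenvalue of the Laplacian of $\phi$.

**Theorem 3.** *Let $\psi=0$ and let the row graph be connected. Let $(\hat U,\hat w)$ be a local minimizer with $\hat U\neq0$ and at least one zero weight.*

*(i) Every feature $\ell$, with at most one exception, satisfies*

$$
\langle X_{\cdot\ell}-\hat U_{\cdot\ell},\hat U_{\cdot\ell}\rangle\le\tfrac1{\sqrt2}\,\|X_{\cdot\ell}-\hat U_{\cdot\ell}\|\,\|\hat U_{\cdot\ell}\|. \tag{5}
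$$

*(ii) The largest share of the fitted variation held by one feature satisfies*

$$
\max_\ell\frac{\|\hat U_{\cdot\ell}\|^2}{\|\hat U\|_F^2}\ \ge\ \frac{2h^2}{d\Lambda}\,\rho(\hat U)-1 .
$$

*(iii) For uniform affinities this share is at least $2\rho(\hat U)-1$. It is at least $1/3$ if $\hat U$ has exactly two row clusters, of equal size.*

Under uniform affinities, a local minimizer that discards even one feature cannot distribute a balanced clustering over many others. With $k$ equidistant clusters of equal size, one feature must carry a fraction $1-2/k$ of the fitted variation. The reason is that a value of $\lambda$ large enough to produce a zero weight also destabilizes the remaining weights.

The proof of (i) applies equally to the squared fusion penalty that Chakraborty & Xu implement. With uniform affinities, each retained column of that fit is a multiple of $X_{\cdot\ell}$ with coefficient in $(0,1)$, which violates (5). Every local minimizer of that problem therefore retains either all features or exactly one.

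## 5 Exact Recovery and Capped Weights

We now show that sufficiently informative affinities give exact recovery. We allow the additional constraint

$$
w_\ell\le b\quad\text{for all }\ell, \tag{6}
$$

so that $b=\infty$ gives (1). Capped simplices have been used for feature selection elsewhere (Leordeanu et al. 2014). The problem remains biconvex, and the proximal algorithm changes only in the set onto which $w$ is projected.

Partition the rows into row clusters, and partition a set $S$ of $s$ informative features into column clusters. Let $\Pi$ be the orthogonal projection onto vectors that are constant on row clusters, and put $\sigma_\ell^2=\|X_{\cdot\ell}-\Pi X_{\cdot\ell}\|^2/n$. Let $M$ have centered columns, be constant on each bicluster, and vanish outside the columns in $S$.

Let $h_R$ be the smallest value of $h$ among the subgraphs induced by the row clusters, with $h=\infty$ for a single vertex. Let $o_R$ be the largest total affinity from a row to the rows outside its cluster. Define $h_C$ and $o_C$ in the same way for the columns in $S$, counting their edges to noise columns in $o_C$. For constants $\zeta,c\in(0,1)$ and $C>1$, consider the following conditions.

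- **Assumption 1 (separation).** Row clusters have size at least $\zeta n$, column clusters have size at least $\zeta s$, and $|M_{i\ell}|\le1/\zeta$. Rows of $M$ in different clusters are at least $\zeta\sqrt s$ apart. Columns of $M$ in different column clusters are at least $\zeta\sqrt n$ apart.

- **Assumption 2 (informative features).** There is $\theta\le1$ such that $\zeta\le\sigma_\ell^2\le\theta-\zeta$ for $\ell\in S$ and $\sigma_\ell^2\ge\theta+\zeta$ for $\ell\notin S$. Moreover, $\|\Pi X_{\cdot\ell}-M_{\cdot\ell}\|\le c\sqrt n$ for $\ell\in S$.

- **Assumption 3 (tuning and affinities).** We have $\lambda=2/\sum_{\ell\in S}(\theta/\sigma_\ell^2-1)$, $b\ge C/s$, and
$$
\gamma o_R\le\frac{c}{s^{3/2}},\qquad \gamma h_R\ge\frac{CB\min\{sb,\sqrt s\}}{s^{3/2}},\qquad \gamma o_C\le\frac{c\sqrt n}{s^2},\qquad \gamma h_C\ge\frac{C\sqrt n}{s^2}.
$$

Call a fit *correct* if it has three properties:

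1. Two rows of $U$ coincide exactly when they share a row cluster.
2. Two columns in $S$ coincide exactly when they share a column cluster.
3. The weights vanish outside $S$, and $1/(Cs)<w_\ell<C/s$ on $S$.

**Theorem 4.** *For each $\zeta$ there are constants $c$ and $C$ such that, under Assumptions 1–3, every global minimizer of (1) subject to (6) is correct. Each is also a local minimizer of (1) without the cap.*

The number of noise features does not appear in the assumptions. If the two graphs may be rescaled separately, Assumption 3 asks for $o_R/h_R\lesssim1/(B\sqrt s)$ without a cap. With $b=C/s$, it asks only for $o_R/h_R\lesssim1/B$. Theorem 1 shows that this difference is real.

**Corollary 2.** *Fix $\zeta$ and an upper bound on $B$, and take $c,C$ from Theorem 4. Suppose that Assumptions 1 and 2 hold with two equal row clusters and at least one noise feature. Let $\phi_{ij}=1$ within row clusters and $\phi_{ij}=\alpha\in(0,1]$ between them. Let $\psi$ be a sufficiently large constant within column clusters and zero elsewhere. There are constants $\alpha_1,\alpha_2,\alpha_3>0$, independent of $n$, $p$ and $s$, such that:*

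*(i) If $\alpha\le\alpha_1/\sqrt s$, then for suitable $\gamma,\lambda$ every global minimizer of (1) is correct.*

*(ii) If $\alpha\ge\alpha_2/\sqrt s$, then no global minimizer of (1) is correct, for any $\gamma,\lambda$.*

*(iii) If $\alpha\le\alpha_3$, then for suitable $\gamma,\lambda$ every global minimizer under the cap $b=C/s$ is correct.*

*At $\alpha=\alpha_1/\sqrt s$, the minimizers in (i) have $N(\hat w)\asymp\kappa^2\asymp s$. Hence (4) is sharp up to a constant factor.*

For $\alpha_2/\sqrt s\le\alpha\le\alpha_3$, problem (1) thus has a correct local minimizer under suitable tuning, but no correct global minimizer under any tuning.

## 6 Discussion

The row affinities limit how many features biconvex biclustering can use. Unless the graph already has a very sparse cut, a nontrivial fit that weights many features is far from globally optimal. In that situation, comparing restarts by their objective values can favor a collapsed fit over a correct one. Capping the weights removes this conflict under the assumptions of Section 5.

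Several questions remain. Theorem 3 is proved only without column fusion. Theorem 4 requires informative affinities and knowledge of the order of $s$, and it does not show that a particular algorithm reaches the minimizer. The constants in Theorems 2 and 4 are not optimized. Finally, our results apply to the affinities at any given iteration of the adaptive algorithm of Rosen, Chi & Xu, but they do not describe how those affinities evolve.

## Appendix A. Graph Inequalities and Optimality Conditions

The first lemma uses the standard decomposition of a Euclidean metric into cuts (see Linial et al. 1995).

**Lemma 1.** *For a nonzero matrix $U$ with centered columns,*

$$
\sum_{i<j}\phi_{ij}\|U_{i\cdot}-U_{j\cdot}\|\ \ge\ \frac hn\sum_{i<j}\|U_{i\cdot}-U_{j\cdot}\|\ =\ h\sqrt{\frac{n\rho(U)}2}\,\|U\|_F\ \ge\ \frac h2\sum_i\|U_{i\cdot}\|. \tag{7}
$$

*For a centered vector $u$, we have $\frac h2\|u\|_1\le\mathrm{TV}(u)\le d\sqrt n\,\|u\|$.*

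*Proof.* For a single $0/1$ column, the first inequality is the definition of $h$. Integrating over level sets extends it to any real column. Applying it to $U\xi$ and averaging over a standard Gaussian vector $\xi$ extends it to matrices.

The equality follows from $\sum_{i,j}\|U_{i\cdot}-U_{j\cdot}\|^2=2n\|U\|_F^2$. The last inequality follows from $\sum_j\|U_{i\cdot}-U_{j\cdot}\|\ge n\|U_{i\cdot}\|$. The lower bound on $\mathrm{TV}(u)$ is a case of (7). The upper bound follows from $\mathrm{TV}(u)\le\sum_i|u_i|\sum_j\phi_{ij}$ and Cauchy–Schwarz. ∎

**Lemma 2.** *If $U$ minimizes $F(\cdot,w)$, then $Z=(X-U)\operatorname{diag}(a)$ belongs to $\gamma\,\partial P(U)$. In particular,*

$$
\langle Z,U\rangle=\gamma P(U),\qquad \langle Z,V\rangle\le\gamma P(V)\quad\text{for all }V. \tag{8}
$$

*If $w$ minimizes $F(U,\cdot)$ subject to (6), then there is $\mu$ such that*

$$
(w_\ell+\lambda/2)D_\ell\le\mu\ \text{ if }w_\ell>0,\qquad (w_\ell+\lambda/2)D_\ell\ge\mu\ \text{ if }w_\ell<b. \tag{9}
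$$

*If $b=\infty$, then also $\mu\le\sum_\ell a_\ell D_\ell$.*

*Proof.* Centering does not increase $F$, so $U$ is optimal among all matrices. This gives the subgradient condition, and (8) follows because $P$ is a seminorm. Condition (9) is the Karush–Kuhn–Tucker condition for $w$. When $b=\infty$, it gives $\mu=\sum_\ell w_\ell(w_\ell+\lambda/2)D_\ell\le\sum_\ell a_\ell D_\ell$. ∎

We omit hats in the remaining proofs.

## Appendix B. Proof of Theorem 1

Put $L=\sum_\ell a_\ell D_\ell$, $T=\gamma P(U)$ and $Q=\sum_\ell a_\ell\langle X_{\cdot\ell},U_{\cdot\ell}\rangle$. If $T=0$, then (3) is trivial and the row graph is disconnected. So assume $T>0$. By (8),

$$
Q=T+\sum_\ell a_\ell\|U_{\cdot\ell}\|^2\ge T,\qquad n\|a\|_1=\sum_\ell a_\ell\|X_{\cdot\ell}\|^2=L+T+Q .
$$

Since $L+2T=2F(U,w)\le2\beta\gamma P_*$ by (2), we obtain

$$
n\|a\|_1\le\frac QT(L+2T)\le\frac{2\beta P_*Q}{P(U)}. \tag{10}
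$$

Cauchy–Schwarz over columns gives $Q\le\sqrt n\,\|a\|\,\|U\|_F$, which proves (3). Combining (3) with (7) gives $N\le8\beta^2\kappa^2/\rho(U)$.

Cauchy–Schwarz within each row, followed by (7), gives

$$
Q\le B\|a\|\sum_i\|U_{i\cdot}\|\le\frac{2B\|a\|P(U)}h .
$$

Substituting this into (10) gives $\sqrt N\le4\beta\kappa B$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Note that $P_*\le(1+\delta)g_*$. Also $\|a\|_1=\|w\|^2+\lambda\ge\varepsilon$, with equality only for uniform $w$. If $U=0$, then (a) follows from (2). Assume from now on that $U\ne0$.

We have $\|X_{\cdot k}\|_1\ge n/B$ for all $k$, so Lemma 1 gives $nd/(2K)\le g_*\le nd$. In particular $K\ge1/2$, so $K^j\varepsilon\le64c_0$ for $0\le j\le6$. Lemma 1 also gives

$$
|\mathrm{TV}(U_{\cdot k})-g_k|\le2Kg_*\sqrt{D_k/n}. \tag{11}
$$

Put $x_k=\mathrm{TV}(U_{\cdot k})/g_*$. By Minkowski's inequality and (2),

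$$
\Big(\sum_kx_k^2\Big)^{1/2}\le\frac{P(U)}{g_*}\le1+\delta\le1.05. \tag{12}
$$

**Step 1: one feature is nearly interpolated.** Let $\ell$ have the largest weight. Theorem 1 gives $N\le16(1.05)^2K^2\le18K^2$. Hence $a_\ell\ge\|a\|_1/N\ge\varepsilon/(18K^2)$. By Lemma 2 and (2),

$$
\sqrt{a_\ell}\,D_\ell\le(w_\ell+\lambda/2)D_\ell=\mu\le n\varepsilon .
$$

Thus $D_\ell/n\le(18K^2\varepsilon)^{1/2}$. For small $c_0$, (11) gives $x_\ell\ge1-(288K^6\varepsilon)^{1/4}\ge0.99$. It follows that $P(U)\ge0.99g_*$, and (2) yields

$$
\gamma g_*\le\frac{n\varepsilon}{1.98},\qquad \mu\le2F(U,w)-2\gamma P(U)\le0.12\,\gamma g_*\le\frac{n\varepsilon}{16}. \tag{13}
$$

**Step 2: the other features are fitted poorly.** By (12), $\sum_{k\ne\ell}x_k^2\le1.05^2-0.99^2<0.35^2<1/8$. Hence (11) gives

$$
D_k\ge n\Big(\frac{0.65}{2K}\Big)^2\ge\frac n{10K^2}\qquad(k\ne\ell). \tag{14}
$$

Lemma 1 also gives $D_k\ge n-2B\|U_{\cdot k}\|_1\ge n(1-4Kx_k)$. So $D_k\ge n/2$ unless $x_k>1/(8K)$. There are at most $8K^2$ such exceptional indices $k\ne\ell$.

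For $k\neq\ell$, (9) gives $w_k=(\mu/D_k-\lambda/2)_+$. By (13), each nonexceptional index has $w_k\le(\varepsilon/8-\lambda/2)_+\le1/(8p)$. By (13) and (14), the exceptional indices have total weight at most $5K^4\varepsilon\le1/8$. Thus $w_\ell\ge3/4$ and $a_\ell\ge9/16$.

**Step 3: sharpening the estimates.** Take $V=Z_{\cdot\ell}e_\ell^\top$ in (8). This gives

$$
a_\ell\sqrt{D_\ell}=\|Z_{\cdot\ell}\|\le\gamma(d\sqrt n+\psi_{\ell+})\le1.05\,\gamma d\sqrt n .
$$

By (13) and $nd\le2Kg_*$, it follows that $\sqrt{D_\ell}\le2K\varepsilon\sqrt n$. Now (11) reads $|x_\ell-g_\ell/g_*|\le4K^2\varepsilon$. The bound on $g_\ell$ follows from (12). The bound on $\gamma$ follows from $\gamma x_\ell g_*\le\gamma P(U)\le n\varepsilon/2$.

Finally, $\mu\le(1+\lambda/2)D_\ell\le5K^2\varepsilon^2n$. Use (14), the inequality $\varepsilon^2\le2/p^2+2\lambda^2$, and $100K^4\lambda\le1/4$ to obtain

$$
w_k\le\Big(50K^4\varepsilon^2-\frac\lambda2\Big)_+\le\Big(\frac{100K^4}{p^2}-\frac\lambda4\Big)_+\qquad(k\ne\ell).
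$$

This proves both assertions about the weights. ∎

*Proof of Corollary 1.* Here $g_\ell=G_\ell/(2\sqrt p)$, where $G_\ell$ is the average of $|X_{i\ell}-X_{j\ell}|$ over $i\ne j$. The average absolute difference, the mean and the standard deviation of a raw column are $O(n^{-1/2})$-Lipschitz functions of that column. By Gaussian concentration and a union bound, they converge in probability to their population values, uniformly over columns. With $\xi$ standard normal, we get

$$
G_\ell\to\sqrt2\,\mathbb E|\xi|=\frac2{\sqrt\pi}=1.128\ldots
$$

for noise columns, and

$$
G_\ell\to\tfrac12\mathbb E|\xi|+\tfrac12\mathbb E|\sqrt2+\xi|=\frac{1+e^{-1}}{\sqrt{2\pi}}+\frac{\operatorname{erf}(1)}{\sqrt2}=1.141\ldots
$$

for informative columns. With probability tending to one, we also have $K\le B=O(\sqrt{\log(np)})$ and $\delta=O(p^{-1/2})$, so Theorem 2 applies. In case (b), the selected feature has $g_\ell\le(1+o(1))g_*$ and is therefore a noise feature. ∎

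## Appendix D. Proof of Theorem 3

By biconvexity, both parts of Lemma 2 apply. If $w_k=0$, then $U_{\cdot k}=0$: otherwise, by connectivity, replacing that column by zero would strictly lower $P$ at no cost in loss. Thus $D_k=n$, and (9) gives $\mu\le\lambda n/2$.

**Part (i).** Suppose that feature $\ell$ violates (5). Then $U_{\cdot\ell}\neq0$, so $w_\ell>0$. Write

$$
r=\frac{D_\ell}n,\qquad \tau=\frac{\langle X_{\cdot\ell}-U_{\cdot\ell},U_{\cdot\ell}\rangle}n,\qquad v=\frac{\|U_{\cdot\ell}\|^2}n,\qquad m=2w_\ell+\lambda .
$$

These numbers are positive, $r+2\tau+v=1$, and $2\tau^2>rv$. Since $mr=2\mu/n\le\lambda$,

$$
m^2(1-r^2)\ge m^2-\lambda^2=4a_\ell. \tag{15}
$$

Put $y=1+v/\tau$, so that $1-r=\tau(1+y)$ and $\tau+v=\tau y$. The inequality $2\tau^2>rv$ becomes $r<2/(1+y^2)$. Therefore

$$
r(1+r)\,y(1+y)<\frac{2(3+y^2)\,y(1+y)}{(1+y^2)^2}=4-\frac{2(y-1)^2(y^2+y+2)}{(1+y^2)^2}\le4 .
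$$

Multiplying by $\tau^2$ gives $r(1-r^2)(\tau+v)<4\tau^2$. Together with (15), this implies

$$
r<\frac{m^2\tau^2}{a_\ell(\tau+v)}. \tag{16}
$$

Now replace $(U_{\cdot\ell},w_\ell)$ by $((1+t_\ell)U_{\cdot\ell},\,w_\ell+\xi_\ell)$ for each violating feature, with $\sum_\ell\xi_\ell=0$. Fused rows remain fused. For each other pair of rows, use the standard quadratic majorization

$$
\|x\|\le\|x_0\|+\frac{\|x\|^2-\|x_0\|^2}{2\|x_0\|}.
$$

The change in $F$ is then at most $\sum_\ell f_\ell(t_\ell,\xi_\ell)$, where

$$
f_\ell(t,\xi)=q_\ell\Big(t+\frac{t^2}2\Big)+\frac n2\Big[(a_\ell+m\xi+\xi^2)(r-2\tau t+vt^2)-a_\ell r\Big],
$$

$$
q_\ell=\gamma\sum_{i<j:\ U_{i\cdot}\ne U_{j\cdot}}\phi_{ij}\frac{(U_{i\ell}-U_{j\ell})^2}{\|U_{i\cdot}-U_{j\cdot}\|}.
$$

(For a squared fusion penalty, the same expression is exact with $q_\ell=2\gamma\sum_{i<j}\phi_{ij}(U_{i\ell}-U_{j\ell})^2$.)

Local minimality requires $f_\ell(t,0)\ge0$ near $t=0$, so $q_\ell=na_\ell\tau$. Consequently,

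$$
f_\ell(t,\xi)=\mu\xi+\frac n2\big[r\xi^2-2m\tau t\xi+a_\ell(\tau+v)t^2\big]+O(|t|^3+|\xi|^3).
$$

Choose $t=m\tau\xi/(a_\ell(\tau+v))$. By (16), the bracket is a negative multiple of $\xi^2$. If two features violated (5), we could change their weights by $\xi$ and $-\xi$. The linear terms would cancel and $F$ would strictly decrease for small $\xi\ne0$. This contradicts local minimality.

**Part (ii).** Let $\ell$ be the exceptional feature, or any feature if there is none. By (5) and Cauchy–Schwarz,

$$
\langle Z,U\rangle\le\|Z\|_F\Big(\|U_{\cdot\ell}\|^2+\frac12\sum_{k\ne\ell}\|U_{\cdot k}\|^2\Big)^{1/2}.
$$

Since $\langle Z,U\rangle=\gamma P(U)>0$, this rearranges to

$$
\frac{\|U_{\cdot\ell}\|^2}{\|U\|_F^2}\ge\frac{2\langle Z,U\rangle^2}{\|Z\|_F^2\|U\|_F^2}-1. \tag{17}
$$

Cauchy–Schwarz over edges gives $P(V)\le\sqrt{nd\Lambda/2}\,\|V\|_F$ for every $V$. Taking $V=Z$ in (8) gives $\|Z\|_F\le\gamma\sqrt{nd\Lambda/2}$. By (7), $\langle Z,U\rangle\ge\gamma h\sqrt{n\rho(U)/2}\,\|U\|_F$. Substituting these two bounds into (17) proves (ii).

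**Part (iii).** Rescale $\gamma$ so that $\phi_{ij}=1$. Then $h=\Lambda=n$ and $d=n-1$, which gives the first claim.

For two equal clusters, the between-cluster part of $P$ is differentiable at $U$, with gradient $n^{3/2}U/(2\|U\|_F)$. Let $P_{\rm in}$ be the within-cluster part. Then

$$
Z=\frac{\gamma n^{3/2}}{2\|U\|_F}\,U+W,\qquad W\in\gamma\,\partial P_{\rm in}(U).
$$

We have $\langle W,U\rangle=\gamma P_{\rm in}(U)=0$. The within-cluster graph has $d\le\Lambda\le n/2$, so the argument in (ii) gives $\|W\|_F^2\le\gamma^2n^3/8$. The right side of (17) is therefore at least $2\cdot\frac{1/4}{1/4+1/8}-1=\frac13$. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* All implied constants depend only on $\zeta$. We take $c$ small and $C$ large relative to them.

Define

$$
G(w)=\frac n2\sum_\ell(w_\ell^2+\lambda w_\ell)\sigma_\ell^2,\qquad w_\ell^\circ=\frac\lambda2\Big(\frac{\theta}{\sigma_\ell^2}-1\Big)_+ .
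$$

The choice of $\lambda$ puts $w^\circ$ in the simplex. Its support is $S$, and $\lambda\asymp w^\circ_\ell\asymp1/s$ for $\ell\in S$. In particular, $w^\circ$ satisfies (6) and $\lambda\le b$. The partial derivatives of $G$ at $w^\circ$ equal $n\lambda\theta/2$ on $S$ and are larger elsewhere. By strong convexity,

$$
G(w)\ge G(w^\circ)+\frac{\zeta n}2\|w-w^\circ\|^2 \tag{18}
$$

on the simplex. Assumptions 1 and 3 give

$$
\gamma P(M)\le\frac{\gamma}{\zeta}\big(n\sqrt s\,o_R+2s\sqrt n\,o_C\big)\le\frac{3cn}{\zeta s}.
$$

Together with Assumption 2, this yields

$$
F(M,w^\circ)\le G(w^\circ)+O(cn/s)\le C_1n/s, \tag{19}
$$

where $C_1$ depends only on $\zeta$. Let $(U,w)$ be a global minimizer under (6).

**Step 1: rows fuse within clusters.** Put $W=U-\Pi U$. Passing from $U$ to $\Pi U$ does not increase the column penalty, since $\Pi$ is a contraction. It removes the within-cluster row penalty, which is at least $\frac{h_R}2\sum_i\|W_{i\cdot}\|$ by Lemma 1 applied to each cluster. By the triangle inequality, it raises the between-cluster row penalty by at most $o_R\sum_i\|W_{i\cdot}\|$. Thus

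$$
P(\Pi U)\le P(U)-\Big(\frac{h_R}2-o_R\Big)\sum_i\|W_{i\cdot}\|. \tag{20}
$$

Set $A=4C_1/(\zeta s)$ and $a'=\min\{1,A/\|a\|_1\}\,a$. Let $F'$ be the objective with $a'$ in place of $a$. Since $\|a'\|_1\le A$ and $\|a'\|_\infty\le2b^2$,

$$
\|a'\|\le\min\{A,\,b\sqrt{2A}\}=O\big(s^{-3/2}\min\{\sqrt s,\,sb\}\big).
$$

Passing to $\Pi U$ raises the loss in $F'$ by at most

$$
\sum_\ell a'_\ell\langle X_{\cdot\ell},W_{\cdot\ell}\rangle\le B\|a'\|\sum_i\|W_{i\cdot}\|.
$$

For large $C$, Assumption 3 gives $\gamma(h_R/2-o_R)>B\|a'\|$. Hence

$$
F(U,w)\ge F'(U)\ge F'(\Pi U)\ge\frac{\zeta n}2\|a'\|_1,
$$

and the middle inequality is strict unless $W=0$. If $\|a\|_1>A$, the right side equals $2C_1n/s$, contradicting (19). So $a'=a$, and optimality forces $U=\Pi U$.

**Step 2: each column cluster contains an accurately fitted column.** Put $\eta_\ell=\|\Pi X_{\cdot\ell}-U_{\cdot\ell}\|$. By Step 1, $D_\ell=n\sigma_\ell^2+\eta_\ell^2$. Thus (18) and (19) give

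$$
\sum_\ell\big[\zeta n(w_\ell-w_\ell^\circ)^2+a_\ell\eta_\ell^2\big]=O(cn/s).
$$

Each column cluster has at least $\zeta s$ members, so it contains a *reference column* whose summand is $O(cn/s^2)$. For this column, $w_\ell=w_\ell^\circ+O(\sqrt c/s)$. For small $c$ it follows that $a_\ell\asymp s^{-2}$, and hence $\eta_\ell=O(\sqrt{cn})$.

**Step 3: noise features are discarded and the cap is inactive.** A reference column has $0<w_\ell<b$. Applying (9) to it gives

$$
\mu=\big(1+O(\sqrt c)\big)\,n\lambda\theta/2. \tag{21}
$$

For $\ell\notin S$ we have $\lambda D_\ell/2\ge n\lambda(\theta+\zeta)/2>\mu$, so $w_\ell=0$. Whenever $w_\ell>0$, (9) gives

$$
w_\ell\le\frac{\mu}{\zeta n}=O(1/s),\qquad D_\ell\le\frac{2\mu}\lambda=O(n).
$$

Therefore $w_\ell<C/s\le b$ and $\|Z_{\cdot\ell}\|=a_\ell\sqrt{D_\ell}=O(\sqrt n/s^2)$ for all $\ell$. Since the cap is inactive, $(U,w)$ is a local minimizer of (1).

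**Step 4: columns fuse within clusters.** Form $\bar U$ by averaging the columns of $U$ within each column cluster, leaving the noise columns unchanged. Put $V=U-\bar U$. The argument for (20), with rows and columns exchanged, gives

$$
P(\bar U)\le P(U)-\Big(\frac{h_C}2-o_C\Big)\sum_{\ell\in S}\|V_{\cdot\ell}\|.
$$

On the other hand, (8) gives

$$
\gamma P(U)-\gamma P(\bar U)\le\langle Z,V\rangle\le O(\sqrt n/s^2)\sum_{\ell\in S}\|V_{\cdot\ell}\|.
$$

For large $C$, these inequalities and Assumption 3 force $V=0$.

**Step 5: the fit is correct.** Each informative column of $U$ now equals the reference column of its cluster. By Assumption 2, both $\|U_{\cdot\ell}-M_{\cdot\ell}\|$ and $\eta_\ell$ are $O(\sqrt{cn})$ throughout $S$. From (9) and (21),

$$
w_\ell=(\mu/D_\ell-\lambda/2)_+=w_\ell^\circ+O(\sqrt c/s)>\frac1{Cs}\qquad(\ell\in S).
$$

The matrix $U-M$ is constant on row clusters of size at least $\zeta n$, so its entries in the informative columns are $O(\sqrt c)$. For small $c$, the separation in Assumption 1 keeps distinct row clusters and distinct column clusters apart. ∎

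*Proof of Corollary 2.* For these affinities, $h_R\ge n/2$, $o_R=n\alpha/2$ and $o_C=0$, while $h_C$ is as large as required. Choose $\lambda$ as in Assumption 3 and

$$
\gamma=\frac{2CB\min\{sb,\sqrt s\}}{ns^{3/2}}.
$$

Assumption 3 then holds if $\alpha\le c/(CB\min\{sb,\sqrt s\})$. Taking $b=\infty$ proves (i), and taking $b=C/s$ proves (iii).

Next, $h=n\alpha$, because all row affinities are at least $\alpha$ and the true partition attains this value. A noise column is isolated in the column graph, so $P_*\le nd\le n^2$ and $\kappa\le1/\alpha$. A correct fit has $\rho=1/2$. For any $\lambda$, its nonzero $a_\ell$ lie within a factor $C^4$ of one another, so $N\ge s/C^4$. If it is a global minimizer, Theorem 1 gives

$$
s/C^4\le N\le16\kappa^2\le16/\alpha^2 .
$$

This proves (ii), and it gives $N\asymp\kappa^2\asymp s$ at $\alpha=\alpha_1/\sqrt s$.

Finally, the hypotheses can be met for arbitrarily large $s$. Take orthogonal balanced sign vectors $z,z'$. Use $s/2$ informative columns $(z+z')/\sqrt2$, another $s/2$ equal to $(-z+z')/\sqrt2$, and noise columns $z'$. With row clusters given by $z$, Assumptions 1 and 2 hold for $M=\Pi X$, $\zeta=1/4$ and $\theta=3/4$, and $B=\sqrt2$. ∎
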